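\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{remark}{\medskip\noindent{\bf Remark.}\hspace*{1em}}{\medskip}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\DeclareMathOperator{\ddim}{ddim}
\DeclareMathOperator{\cost}{cost}

\title{Dimension Thresholds for Metric Dimensionality Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gottlieb, Kontorovich and Krauthgamer proposed a metric counterpart of PCA: move $n$ sample points, at least total cost, onto a subset of doubling dimension $d$. Their algorithm approximates the cost within a factor of $624$ while raising the dimension to about $82d$. We show that the threshold for the dimension is $2d$. For every integer $d\ge1$, achieving any dimension below $2d$ is NP-hard, even for Euclidean samples and even if the cost may be $2^{\mathrm{poly}(n)}$ times the optimum. Conversely, dimension $2d+2$ is achievable with a constant factor for Euclidean samples, and dimension $2d+O(\sqrt d)$ with a polynomial factor in every metric. If the optimum may use points outside the sample, then in general metrics the threshold becomes $3d$, up to an additive constant, and it is attained with a factor of $20$.
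\end{abstract}

\section{Introduction}

Given points in Euclidean space and a number $d$, PCA efficiently finds the $d$-dimensional subspace closest to them. In a general metric space there are no subspaces, and their role may be played by sets of small doubling dimension. Gottlieb, Kontorovich and Krauthgamer \cite{GKK} showed that a sample lying near such a set can be classified quickly and with good generalization. To find the set, they introduced the \emph{Low-Dimensional Mapping} (LDM) problem: given an $n$-point sample $S$, choose $T\subseteq S$ with $\ddim(T)\le d$ so as to minimize $\sum_{v\in S}\rho(v,T)$.

Unlike PCA, their algorithm gives up something in both criteria. It is an $(\alpha,\beta)$-approximation, meaning that the cost is at most $\alpha$ times the optimum and the dimension is at most $\beta d$, with $\alpha=624$ and $\beta\approx82$. The second loss matters more, because the dimension appears in the exponent of both the search time and the sample complexity. They observed that these constants could be reduced, and asked for better algorithms. Nothing in their work excludes $\beta=1$ with a large enough $\alpha$.

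\paragraph{Our contribution.}
We determine how small $\beta$ can be. Our main result, in Section~\ref{sec:euclid}, is that for every integer $d\ge1$, no polynomial-time algorithm guarantees a dimension strictly below $2d$, unless $\mathrm{P}=\mathrm{NP}$. This holds even for $\alpha=2^{\mathrm{poly}(n)}$. The hard samples are Euclidean and have doubling dimension at most $2d$ to begin with, so a running time exponential in the dimension of the input, as in \cite{GKK}, does not help. In effect, it is hard to tell whether the dimension of a sample can be halved almost for free, or cannot be lowered at all except at great cost; see Theorem~\ref{thm:hard}. It follows that the complexity term in the generalization bound of \cite{GKK} is hard to minimize within a polynomial factor; see Corollary~\ref{cor:phi}.

That generalization bound allows the low-dimensional set to lie anywhere in the ambient space, and not only inside the sample. We show in Section~\ref{sec:metric} that against this stronger benchmark, dimension $3d-O(2^{-d})$ is necessary. For algorithms that output a subset of the sample the bound is unconditional, and holds already in tree metrics; see Theorem~\ref{thm:three}.

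In Section~\ref{sec:alg} we match both lower bounds; see Theorem~\ref{thm:alg}. A short linear program achieves dimension $3d+1$ with $\alpha=20$ in every metric, and dimension $2d+2$ with $\alpha=90$ in Euclidean space, both against the ambient benchmark. For LDM in general metrics, a different algorithm achieves $\beta=2+\eps$ with $\alpha=O_\eps(n)$ for all sufficiently large $d$. For each fixed $d$, dimension exactly $2d$ is achievable with $\alpha=2^{O(n)}$, so the strict inequality in our main result is best possible. We do not settle whether a \emph{constant} $\alpha$ is possible for LDM in general metrics when $\beta$ is between $2$ and $3$.

\paragraph{Related Work.}
We know of no earlier lower bound on $\beta$, and of no published improvement on the guarantee of \cite{GKK}. The closest work is by Gottlieb and Krauthgamer \cite{GK13}, who gave a bicriteria algorithm for lowering the doubling dimension by deleting few points. It looks for large well-separated subsets of a ball, and our obstructions in Section~\ref{sec:lp} are modeled on these. They also proved that computing the doubling constant exactly is NP-hard. That hardness needs a growing dimension, since for fixed $d$ one can test $\ddim(T)\le d$ in polynomial time by exhaustive search. Ours holds at $d=1$, and comes from the choice of $T$.

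Har-Peled and Mendel \cite{HM06} approximate the dimension of a given set within a constant factor. Driemel et al.\ \cite{DHPSY26} recently studied clustering in metrics of which only a designated part is doubling. Hardness of approximation is known for two neighboring problems: low-distortion embedding into $\R^d$ \cite{MS10}, and nearest-neighbor sample compression \cite{GKN14}, where the reduction is from Label Cover, as ours is. Neither result concerns the doubling dimension of the output.

\section{Definitions and notation}
\label{sec:prelims}

\paragraph{Metric spaces.}
Let $(\X,\rho)$ be a metric space. For $T\subseteq\X$, write $B_T(x,R)=\{y\in T:\rho(x,y)\le R\}$ and $\rho(x,T)=\inf_{y\in T}\rho(x,y)$. A set is \emph{$r$-separated} if its pairwise distances are strictly greater than $r$. A \emph{sample} $S$ consists of $n$ points of $\X$, possibly with repetitions. It is given by its matrix of rational distances, and $\delta$ denotes the smallest nonzero one. A finite metric is \emph{Euclidean} if it embeds isometrically in a Euclidean space of some dimension.

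\paragraph{Doubling dimension.}
For a finite nonempty set $T$, let $\lambda_T$ be the least integer such that every ball $B_T(x,R)$ with $x\in T$ is covered by $\lambda_T$ balls of radius $R/2$ centered in $T$. (Open balls give the same number.) Then $\ddim(T)=\log_2\lambda_T$. Throughout, $d$ is the target dimension, and $\lambda=2^d\ge2$ is assumed to be an integer. Iterating the definition, a ball of radius $R$ centered in $T$ is covered by $\lambda_T^{\,j}$ balls of radius $R/2^j$. To bound $\lambda_T$ it suffices to consider radii that are distances in $T$.

\paragraph{Mapping cost and elasticity.}
The cost of a finite nonempty set $W\subseteq\X$ is $\cost(W)=\sum_{v\in S}\rho(v,W)$, counting repetitions. We use two benchmarks:
\[
\OPT_S=\min_{T\subseteq S,\ \ddim(T)\le d}\cost(T),
\qquad
\OPT_\X=\inf_{T\subseteq \X,\ \ddim(T)\le d}\cost(T).
\]
The first is the LDM optimum, and $\OPT_\X\le\OPT_S$. Following \cite{GKK}, the sample $S=\{x_1,\dots,x_n\}$ is \emph{$(\eta,d)$-elastic} if there are $\tilde x_1,\dots,\tilde x_n\in\X$ that form a set of dimension at most $d$ and satisfy $\frac1n\sum_i\rho(x_i,\tilde x_i)\le\eta$. In that case $\OPT_\X\le n\eta$.

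\paragraph{Label Cover.}
An instance consists of a bipartite graph $(U,V,E)$ in which all vertices of $U$ have the same positive degree, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge. A labeling $f:U\cup V\to\Sigma$ satisfies the edge $(u,v)$ if $\pi_{uv}(f(u))=f(v)$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling. We use the following consequence of the PCP theorem and parallel repetition.

\begin{theorem}[\cite{AS98,ALMSS98,Raz98}; see \cite{Feige98} for regularity]
\label{thm:lc}
For every $\gamma>0$ there is a finite alphabet over which it is NP-hard to distinguish Label Cover instances of value $1$ from those of value at most $\gamma$.
\end{theorem}

\section{Limits of dimensionality reduction: Euclidean case}
\label{sec:euclid}

In this section we prove our main result. Consider $\lambda^2$ points in $\lambda$ groups of equal size, with distance $\frac12$ inside a group and distance $1$ between groups. This space has doubling constant $\lambda$. If all the distances between groups are decreased, however slightly, the doubling constant jumps to $\lambda^2$. We will build a sample in which a cheap subset can avoid this jump only by solving a Label Cover instance.

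\begin{theorem}
\label{thm:hard}
Fix integers $\lambda=2^d\ge2$ and $K\ge1$, and fix $0<\eps<1$. Given a Euclidean metric $S$ on $n$ distinct points, with diameter $1$ and $\ddim(S)\le2d$, it is NP-hard to distinguish between the following cases.
\begin{description}
\item[Yes:] Some $T\subseteq S$ has $\ddim(T)\le d$ and $\cost(T)\le 2^{-n^K}$.
\item[No:] Every $W\subseteq S$ with $\ddim(W)<2d$ has $\cost(W)\ge n^{1-\eps}$.
\end{description}
In particular, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds $W\subseteq S$ with $\ddim(W)<2d$ and $\cost(W)\le2^{n^K}\OPT_S$.
\end{theorem}

\subsection{The construction}

Put $q=\lambda^2$, and take an instance from Theorem~\ref{thm:lc} with $\gamma=1/q^2$. Let $M=(8q|U|)^{\lceil1/\eps\rceil}$. The points of $S$ are the tuples
\[
(i,j,u,a,t),\qquad i,j\in\{0,\dots,\lambda-1\},\quad u\in U,\quad a\in\Sigma,\quad t\in\{1,\dots,M\}.
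\]
Thus $n=q|U||\Sigma|M$. The last coordinate is padding, which ensures that $n^\eps\ge8q|U|$. The points with given $(i,j)$ form a \emph{cell}, and those with given $(i,j,u)$ form a \emph{block}.

Encode the elements of $U$ by distinct binary strings of length $h=\lceil\log_2|U|\rceil$, and the pairs $(a,t)$ by distinct binary strings of length $\lceil\log_2(|\Sigma|M)\rceil$. With $L=n^K+n$, associate with each point the word
\[
i\ \ j\ \ u\ \ \underbrace{0\cdots0}_{L}\ \ (a,t)
\]
over $\{0,\dots,\lambda-1\}$. For distinct points let $\rho_0(x,y)=2^{-\ell}$, where $\ell$ is the length of the longest common prefix of their words. This is an ultrametric with the following properties.
\begin{itemize}
\item Points with different $i$ are at distance $1$. Points with the same $i$ and different $j$ are at distance $\frac12$. Each cell has diameter at most $\frac14$.
\item Points in different blocks are at distance at least $2^{-h-1}\ge1/(4|U|)$. Each block has diameter at most $2^{-L}$.
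\item Every subset has doubling constant at most $\lambda$. Indeed, the words in a set of diameter $2^{-\ell}$ share their first $\ell$ letters, and the next letter splits them into at most $\lambda$ sets of diameter at most $2^{-\ell-1}$.
\end{itemize}

Say that $(i,j,u,a,t)$ and $(i',j',u',a',t')$ \emph{conflict} if $i\ne i'$ and some common neighbor $v$ of $u$ and $u'$ has $\pi_{uv}(a)\ne\pi_{u'v}(a')$. Here $u=u'$ is allowed. Let $\delta$ be the smallest nonzero value of $\rho_0$, put $\xi=\delta^2/(2n)$, and define
\[
\rho(x,y)=\begin{cases}1-\xi&\text{if $x$ and $y$ conflict,}\\ \rho_0(x,y)&\text{otherwise.}\end{cases}
\]
Only distances equal to $1$ have been changed. The construction takes polynomial time.

\begin{lemma}
\label{lem:valid}
$(S,\rho)$ is a Euclidean metric of diameter $1$, and $\ddim(S)\le2d$.
\end{lemma}

\begin{proof}
By Schoenberg's criterion \cite{Sch35}, a symmetric nonnegative function $\rho$ that vanishes on the diagonal is realized by Euclidean distances if and only if $\sum_{x,y}z_xz_y\rho(x,y)^2\le0$ for every $z\in\R^S$ with $\sum_xz_x=0$. Fix such a $z$.

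Let $0=\delta_0<\delta_1<\delta_2<\cdots$ be the values of $\rho_0$, so that $\delta_1=\delta$. For $m\ge1$, the relation $\rho_0(x,y)<\delta_m$ is an equivalence. Let $\mathcal P_m$ be its set of classes. The sum of $z_xz_y$ over ordered pairs in different classes equals $-\sum_{C\in\mathcal P_m}(\sum_{x\in C}z_x)^2$. Since $\mathcal P_1$ consists of singletons,
\[
\sum_{x,y}z_xz_y\,\rho_0(x,y)^2
=-\sum_{m\ge1}(\delta_m^2-\delta_{m-1}^2)\sum_{C\in\mathcal P_m}\Big(\sum_{x\in C}z_x\Big)^2
\le-\delta^2\|z\|_2^2.
\]
Passing to $\rho$ changes each squared distance by at most $2\xi$. It therefore changes the sum by at most $2\xi\|z\|_1^2\le2\xi n\|z\|_2^2=\delta^2\|z\|_2^2$. Hence $\rho$ is Euclidean, and in particular it is a metric. Two points that differ only in $i$ do not conflict, so the diameter is $1$.

Balls of radius less than $1-\xi$ are the same under $\rho$ and $\rho_0$, so each is covered by $\lambda$ balls of half its radius. For a radius $R\ge1-\xi$, every cell has diameter at most $\frac14\le R/2$, and one ball per cell suffices. Thus $\lambda_S\le\lambda^2$.
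\end{proof}

\subsection{Completeness and soundness}

\begin{lemma}
\label{lem:yes}
If the instance has value $1$, then some $T\subseteq S$ has $\ddim(T)\le d$ and $\cost(T)\le2^{-n^K}$.
\end{lemma}

\begin{proof}
Let $f$ satisfy all edges, and let $T$ consist of the points $(i,j,u,f(u),1)$ for all $i,j,u$. No two of them conflict, since at a common neighbor $v$ both labels are mapped to $f(v)$. So $\rho=\rho_0$ on $T$, and $\lambda_T\le\lambda$. As $T$ meets every block, $\cost(T)\le n2^{-L}\le2^{-n^K}$.
\end{proof}

The next proof uses the standard fact that in an instance of small value, several random neighbors of one vertex are likely to disagree pairwise; compare the multi-prover system of Feige \cite{Feige98}.

\begin{lemma}
\label{lem:no}
If the instance has value at most $1/q^2$, then every $W\subseteq S$ with $\cost(W)<n/(8q|U|)$ has $\ddim(W)\ge2d$.
\end{lemma}

\begin{proof}
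A block has $n/(q|U|)$ points. If $W$ misses it, each of these points contributes at least $1/(4|U|)$ to the cost. Hence $W$ misses fewer than $|U|/2$ blocks in total.

For each cell $\kappa$ and each $u\in U$ such that $W$ meets the block $(\kappa,u)$, fix a point $w_{\kappa,u}\in W$ in that block, and let $f_\kappa(u)\in\Sigma$ be its coordinate $a$. For missed blocks choose $f_\kappa(u)$ arbitrarily.

Draw $v\in V$ with probability proportional to its degree. Then draw a uniformly random neighbor $u_\kappa$ of $v$ for each of the $q$ cells, independently. Each pair $(u_\kappa,v)$ is a uniform edge, so each $u_\kappa$ is uniform in $U$. The probability that $W$ misses one of the blocks $(\kappa,u_\kappa)$ is thus at most the number of missed blocks divided by $|U|$, which is less than $\frac12$.

For distinct cells $\kappa,\kappa'$, we claim that
\begin{equation}
\label{eq:agree}
\Pr\big[\pi_{u_\kappa v}(f_\kappa(u_\kappa))=\pi_{u_{\kappa'}v}(f_{\kappa'}(u_{\kappa'}))\big]\le1/q^2.
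\end{equation}
To see this, label $U$ by $f_\kappa$, and label each non-isolated $v\in V$ by $\pi_{u'v}(f_{\kappa'}(u'))$ for a random neighbor $u'$. The left side of \eqref{eq:agree} is the expected fraction of edges satisfied, so it is at most the value of the instance.

Since $\frac12+\binom q2/q^2<1$, there is an outcome in which none of the blocks $(\kappa,u_\kappa)$ is missed and none of the events in \eqref{eq:agree} occurs. Let $P\subseteq W$ consist of the $q$ points $w_{\kappa,u_\kappa}$ for this outcome. Any two of them with different first coordinates conflict, through the common neighbor $v$. So every distance in $P$ is $\frac12$ or $1-\xi$, and $P\subseteq B_W(p,1-\xi)$ for any $p\in P$. A ball of radius $(1-\xi)/2<\frac12$ centered in $S$ stays inside one cell, and so contains at most one point of $P$. Therefore $\lambda_W\ge q=\lambda^2$.
\end{proof}

Since $n/(8q|U|)\ge n^{1-\eps}$, Lemmas~\ref{lem:valid}--\ref{lem:no} prove the first assertion of Theorem~\ref{thm:hard}. For the second, such an algorithm would return a set of cost at most $1$ in the Yes case, and of cost greater than $1$ in the No case.

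\begin{remark}
Another common definition of the doubling constant asks that every set be covered by sets of half its diameter \cite{KL04}. The gap holds under that definition as well. In the Yes case we split by the next letter, as before. In the No case, the subsets of $P$ with at most half its diameter are singletons.
\end{remark}

\subsection{The complexity term}

For an $(\eta,d)$-elastic sample of diameter $1$, the generalization bound of \cite{GKK} is governed by the quantity $n^{-1/(d+1)}+\eta$. Their classification procedure runs the LDM algorithm for each $d$ in order to make it small. Its best value over subsets of the sample is
\[
\Phi(S)=\min_{W\subseteq S}\Big(n^{-1/(\ddim(W)+1)}+\frac{\cost(W)}n\Big).
\]

\begin{corollary}
\label{cor:phi}
For every integer $d\ge1$, it is NP-hard to distinguish $\Phi(S)\le2n^{-1/(d+1)}$ from $\Phi(S)\ge n^{-1/(2d+1)}$. In particular, approximating $\Phi$ within a factor of $\frac13n^{1/6}$ is NP-hard.
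\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:hard} with $K=1$ and $\eps=1/(2d+1)$. In the Yes case take $W=T$. In the No case, for every $W$, one of the two summands is at least $n^{-1/(2d+1)}$. The last claim is the case $d=1$.
\end{proof}

\section{Limits of dimensionality reduction: Metric case}
\label{sec:metric}

We now turn to the ambient benchmark. Here a second loss appears, because the centers that cover the balls of the low-dimensional set may be missing from the sample. It is well known that discarding points can double the dimension. Combining this with a small perturbation triples it.

\begin{theorem}
\label{thm:three}
Fix an integer $\lambda=2^d\ge4$, and let $b=\lambda-2$, so that $\log_2(b^3)=3d-O(2^{-d})$.
\begin{enumerate}
\item[(a)] For every integer $M>b+b^2$ there are a tree metric $\X$ and a $(5b^2/n,d)$-elastic sample $S$ of size $n=(b^3+1)M$, such that every $W\subseteq S$ with $\lambda_W\le b^3$ has $\cost(W)\ge2M$. In particular, every such $W$ costs $\Omega_d(n)\cdot\OPT_\X$.
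\item[(b)] There is a metric space $\X$ of binary strings, with membership and distances computable in polynomial time, for which the following holds. Let $\alpha(n)=o(n)$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm maps every sample (given as strings) to a set $W\subseteq\X$ with $\lambda_W\le b^3$, such that $\cost(W)\le\alpha(n)\cdot n\eta$ whenever the sample is $(\eta,d)$-elastic.
\end{enumerate}
\end{theorem}

\begin{proof}
For part (a), let $T$ be the vertex set of a complete $b$-ary tree of depth $3$ with root $o$. From top to bottom, the three levels of edges have lengths $2$, $1$ and $1$. Call the $b$ subtrees below the root \emph{branches}. We check that $\lambda_T\le b+2=\lambda$, by considering a ball of radius $R$.
\begin{itemize}
\item If $R<2$, the ball contains only its center and neighbors at distance $1$, so it has at most $b+2$ points.
\item If $2\le R<4$ and the center is $o$, the ball contains no leaf. It is covered by the unit balls around $o$ and its $b$ children.
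\item If $2\le R<4$ and the center lies in a branch, the ball meets no other branch. It is covered by the unit balls around $o$ and the $b$ depth-$2$ vertices of that branch.
\item If $R\ge4$, the balls of radius $2$ around the $b$ children of $o$ cover all of $T$.
\end{itemize}

Form $\X$ by attaching to each leaf a new vertex, called a \emph{tip}, by an edge of length $\xi=1/n$. Let $S_0$ consist of the root and the $b^3$ tips, and let $S$ contain $M$ copies of each point of $S_0$. Move every copy of a tip to its leaf. Move one copy of the root to each of the $b+b^2$ vertices of depth $1$ or $2$, and leave the remaining copies in place. The resulting set is exactly $T$, and the total movement is at most $n\xi+2b+3b^2\le5b^2$. This proves the elasticity.

The set $S_0$ lies in the ball of radius $4+\xi$ around $o$, and its pairwise distances are at least $2+2\xi>(4+\xi)/2$. Hence $\lambda_{S_0}=b^3+1$. A subset $W$ with $\lambda_W\le b^3$ must therefore omit a point of $S_0$, whose $M$ copies cost at least $2$ each.

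For part (b), take a separate copy of the above tree, with its tips, for each Boolean formula $\varphi$ and each $M$. In this copy keep the points of $S_0$, and replace every other vertex by one clone for each satisfying assignment of $\varphi$. Clones of the same vertex are at distance $\xi$, other distances within a copy are inherited from the tree, and points in different copies are at distance $10$. This is a metric, because all nonzero tree distances lie in $[\xi,10]$. A point is named by $\varphi$, $M$, its vertex and, for a clone, its assignment. Membership and distances are then computable in polynomial time.

Fix a constant $M>b+b^2$ so large that $5b^2\alpha(n)<2M$. Given $\varphi$, run the algorithm on the sample $S$ in the copy $(\varphi,M)$. If $\varphi$ is satisfiable, the sample is $(5b^2/n,d)$-elastic, so the output costs less than $2M$. Otherwise the copy consists of $S_0$ alone. Any $W$ of cost less than $2M$ then contains $S_0$, and needs $b^3+1$ balls of half the radius to cover $B_W(o,4+\xi)$. So the output costs at least $2M$, and the algorithm decides satisfiability.
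\end{proof}

\section{Approaching the Dimension Thresholds}
\label{sec:alg}

In this section we give algorithms that match the dimensions in Theorems~\ref{thm:hard} and~\ref{thm:three}.

\begin{theorem}
\label{thm:alg}
Given a sample $S$ and a target dimension $d$, one can compute in deterministic polynomial time a set $W\subseteq S$ with any one of the following guarantees.
\begin{enumerate}
\item[(a)] $\ddim(W)\le3d+1$ and $\cost(W)\le20\,\OPT_\X$.
\item[(b)] $\ddim(W)\le2d+2$ and $\cost(W)\le90\,\OPT_\X$, provided that $\X$ is a subset of a Hilbert space.
\item[(c)] $\ddim(W)\le2d+O(k+d/k)$ and $\cost(W)\le2^{k+5}n\,\OPT_S$, for any given integer $1\le k\le d$.
\item[(d)] $\ddim(W)\le2d$ and $\cost(W)\le12^nn\,\OPT_S$, provided that $d$ is a constant.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are proved together in Section~\ref{sec:lp}. Section~\ref{sec:cover} develops a covering lemma, from which we derive part (c) in Section~\ref{sec:net}. Part (d) is proved in Section~\ref{sec:exact}. We assume $\lambda<n$, since otherwise $W=S$ will do.

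\begin{remark}
We have not tried to match the running time of \cite{GKK}, which is near-linear when $\ddim(S)$ is bounded. None of our algorithms needs access to $\X$ beyond the distances within $S$.
\end{remark}

\subsection{A linear program}
\label{sec:lp}

Set $(m,\mu,\nu)=(2\lambda^3,1,18)$ for part (a), and $(m,\mu,\nu)=(4\lambda^2,7,78)$ for part (b). Let $\alpha=\mu+\nu$, which is $19$ or $85$. An \emph{obstruction} is a triple $(x,R,P)$, where $x\in S$ and $P$ is an $(R/2)$-separated set of $m$ points in $B_S(x,R)$. We have a variable $c_v\ge0$ for each sample point. The program minimizes $\sum_vc_v$ subject to
\begin{equation}
\label{eq:lp}
\mu c_x+\frac\nu m\sum_{p\in P}c_p\ \ge\ R\qquad\text{for every obstruction }(x,R,P).
\end{equation}
Let $\LP$ denote its optimal value.

\begin{lemma}
\label{lem:relax}
If $T\subseteq\X$ has $\lambda_T\le\lambda$, then $c_v=\rho(v,T)$ satisfies \eqref{eq:lp}. Hence $\LP\le\OPT_\X$.
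\end{lemma}

\begin{proof}
Write $v'$ for a point of $T$ nearest to $v$, and put $\sigma=\frac2m\sum_{p\in P}c_p$. By Markov's inequality, more than $m/2$ points $p\in P$ have $c_p\le\sigma$. Call these points good. Their images $p'$ lie in $B_T(x',R')$, where $R'=R+c_x+\sigma$.

For (a), cover this ball by $\lambda^3=m/2$ balls of radius $R'/8$. Two good points $p_1,p_2$ have their images in the same ball, so
\[
R/2<\rho(p_1,p_2)\le2\sigma+R'/4.
\]
This rearranges to $R<c_x+9\sigma$, which implies \eqref{eq:lp}.

For (b), cover it by $\lambda^2=m/4$ balls of radius $R'/4$. Three good points have their images in the same ball. Among three vectors of norm at most $t$, some two are within $\sqrt3\,t\le\frac74t$ of each other, because $\sum_{i<j}\|y_i-y_j\|^2\le3\sum_i\|y_i\|^2\le9t^2$. So $R/2<2\sigma+\frac7{16}R'$. This rearranges to $R<7c_x+39\sigma$, which implies \eqref{eq:lp}.
\end{proof}

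We round by the filtering step familiar from $k$-median \cite{LV92,CGTS02}.

\begin{lemma}
\label{lem:round}
Given a rational vector $c\ge0$, one can find in polynomial time either a constraint \eqref{eq:lp} that $c$ violates, or a set $W\subseteq S$ with $\lambda_W<m$ and $\cost(W)\le\alpha\sum_vc_v$.
\end{lemma}

\begin{proof}
Scan the points in nondecreasing order of $c_v$. Put the first one in $W$, and add each later point $v$ if its distance from the current $W$ exceeds $\alpha c_v$. Then $\cost(W)\le\alpha\sum_vc_v$, and
\begin{equation}
\label{eq:filter}
\rho(u,v)>\alpha\max(c_u,c_v)\qquad\text{for all distinct }u,v\in W.
\end{equation}
For each $x\in W$ and each nonzero distance $R$ in $W$, greedily compute a maximal $(R/2)$-separated subset of $B_W(x,R)$. The balls of radius $R/2$ around its points cover $B_W(x,R)$. If all these subsets have fewer than $m$ points, then $\lambda_W<m$.

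Otherwise we have found an obstruction $(x,R,P)$ inside $W$. Apply \eqref{eq:filter} to $x$ and each point of the nonempty set $P\setminus\{x\}$. This gives $c_v<R/\alpha$ for all $v\in P\cup\{x\}$, so the left side of \eqref{eq:lp} is less than $R$.
\end{proof}

We finish with the round-or-cut method of Carr et al.\ \cite{CFLP00}. First apply Lemma~\ref{lem:round} to $c=0$. If it returns a set, that set has cost $0$ and we are done. Otherwise there is an obstruction with $R\ge\delta$, and so $\LP\ge\delta/\alpha$.

For the budgets $Z=1.05^i\,\delta/\alpha$, with $i=0,1,2,\dots$, run the ellipsoid method \cite{GLS88} on the system consisting of $c\ge0$, $\sum_vc_v\le Z$ and \eqref{eq:lp}. The separation oracle checks the first two conditions and then calls Lemma~\ref{lem:round}. All constraints have polynomial encoding length. So in polynomial time the method either proves that the system is infeasible, or reaches a point at which the lemma returns a set of cost at most $\alpha Z$. The system is feasible when $Z\ge\LP$. After polynomially many budgets we therefore obtain $W$ with $\lambda_W<m$ and $\cost(W)\le1.05\,\alpha\,\LP$. Together with Lemma~\ref{lem:relax}, this proves parts (a) and (b).

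\begin{remark}
The loss in dimension need not compound across scales. We can also guarantee that for all $j\ge1$, every ball of radius $R$ in $W$ is covered by $2\lambda^{j+4}$ balls of radius $R/2^j$. For each $(R/2^j)$-separated set $P\subseteq B_S(x,R)$ of size $2\lambda^{j+4}$, add the constraint
\[
\frac1{|P|}\sum_{p\in P}\frac{c_p}{\rho(p,P\setminus\{p\})}\ \ge\ \frac18.
\]
Suppose it failed for $c_v=\rho(v,T)$, where $\lambda_T\le\lambda$. Then more than $\lambda^{j+4}$ of the summands would be at most $\frac14$. Mapping the corresponding points to $T$ multiplies each of their distances by a factor in $[\frac12,\frac32]$, so the images are $(R/2^{j+1})$-separated and have diameter at most $3R$. But they are covered by $\lambda^{j+4}$ balls of diameter at most $6R/2^{j+4}<R/2^{j+1}$, a contradiction. On the other hand, \eqref{eq:filter} shows that $c$ violates the constraint of every such $P$ inside $W$. So Lemma~\ref{lem:round} extends, by searching greedily for each $j\le\log_2n$.
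\end{remark}

\subsection{Locally sparse covers}
\label{sec:cover}

To get below dimension $3d$ in general metrics, Theorem~\ref{thm:three} says that we must use centers present in the sample. Adding these centers to the solution creates new points that have to be covered in turn. We now show how to add so few that this does no harm.

From here on we disregard repetitions in $S$, and all balls are centered in $S$. Call $e\ge0$ \emph{valid} if some $T\subseteq S$ with $\lambda_T\le\lambda$ has $\rho(v,T)\le e$ for all $v\in S$. The least valid number $e^*$ is zero or a distance in $S$, and $e^*\le\OPT_S$.

\begin{lemma}
\label{lem:approx}
If $e$ is valid and $j\ge1$, then every ball $B_S(x,R)$ is covered by $\lambda^j$ balls of radius $R/2^j+2e$.
\end{lemma}

\begin{proof}
Map each point to a nearest point of $T$, and let $x'$ be the image of $x$. The image of the ball lies in $B_T(x',R+2e)$, which is covered by $\lambda^j$ balls of radius $(R+2e)/2^j\le R/2^j+e$. Enlarge each radius by $e$.
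\end{proof}

\begin{lemma}
\label{lem:sparse}
Let $e$ be valid, let $k,\theta\ge1$ be integers, and let $R\ge2^{k+4}e$. Suppose that every ball of radius $R/2$ contains at most $\theta^{k+1}$ points of a set $A\subseteq S$. Then one can compute in polynomial time a set $C\subseteq S$, and for each $x\in S$ a subset $C(x)\subseteq C$, with the following properties.
\begin{enumerate}
\item Size: $|C(x)|\le(k+1)\theta\lambda^2$.
\item Containment: $B_C(x,R)\subseteq C(x)$.
\item Covering: every point of $B_A(x,R)$ is within $(1-2^{-k-1})R/2$ of $C(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau_j=(1-2^{-j})(R/2+4e)$. Then $\tau_0=0$ and
\begin{equation}
\label{eq:tau}
\tau_{j+1}=(R+2\tau_j)/4+2e.
\end{equation}
Since $R/2+4e\le(1+2^{-k-1})R/2$, we also have $\tau_{k+1}\le R/2$ and $\tau_k\le(1-2^{-k-1})R/2$.

Initially all points of $A$ are unclaimed. Run phases $j=k,k-1,\dots,0$. In phase $j$, as long as some ball $B_S(z,\tau_j)$ contains at least $\theta^j$ unclaimed points of $A$, make $z$ a center of phase $j$ and let it claim all of them. Phase $0$ claims every remaining point. Let $C$ be the set of all centers. Let $C(x)$ consist, for each $j$, of the centers of phase $j$ within distance $R+\tau_j$ of $x$.

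Containment is immediate. Covering holds because the center that claims a point of $B_A(x,R)$ belongs to $C(x)$ and is within $\tau_k$ of that point.

For the size, observe that when phase $j$ begins, every ball of radius $\tau_{j+1}$ contains at most $\theta^{j+1}$ unclaimed points. For $j=k$ this follows from the hypothesis, and for $j<k$ from the stopping rule of the previous phase. By \eqref{eq:tau} and Lemma~\ref{lem:approx}, the ball $B_S(x,R+2\tau_j)$ then contains at most $\lambda^2\theta^{j+1}$ unclaimed points. The centers of phase $j$ within $R+\tau_j$ of $x$ claim disjoint sets of at least $\theta^j$ of these points. So there are at most $\theta\lambda^2$ such centers in each of the $k+1$ phases.
\end{proof}

\subsection{Augmenting a net}
\label{sec:net}

We prove part (c). Suppose first that we are given a valid $e>0$. Set
\[
r=2^{k+5}e,\qquad s=19\cdot2^{k+1},\qquad\theta=\lceil152\,\lambda^{6/k}\rceil,\qquad Q=(k+1)\theta\lambda^2.
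\]
For $0\le i\le s$ let $R_i=(1+i2^{-k-1})\,r/2$. Thus $R_0=r/2=2^{k+4}e$ and $R_s=10r$, and consecutive radii satisfy $(1-2^{-k-1})R_i\le R_{i-1}$.

Let $W_0$ be a maximal $r$-separated subset of $S$. For $i=1,\dots,s$, apply Lemma~\ref{lem:sparse} with $A=W_{i-1}$ and $R=R_i$, obtaining sets $C_i$ and $C_i(x)$, and put $W_i=W_{i-1}\cup C_i$. The output is $W=W_s$. Every sample point is within $r$ of $W_0$, so $\cost(W)\le nr$.

We verify the hypothesis of Lemma~\ref{lem:sparse} by induction on $i$. By Lemma~\ref{lem:approx}, a ball of radius $R_i/2\le5r$ is covered by $\lambda^4$ balls of radius $5r/16+2e\le r/2$. Each of these contains at most one point of $W_0$, and at most $Q$ points of each of $C_1,\dots,C_{i-1}$. So the ball contains at most
\[
\lambda^4sQ=s(k+1)\lambda^6\theta\le152^k\lambda^6\theta\le\theta^{k+1}
\]
points of $W_{i-1}$, where we used $s(k+1)\le38\cdot4^k\le152^k$.

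\begin{lemma}
\label{lem:dim}
Let $\Lambda=\max\{1+sQ,\ \lambda^2(1+5\ln\lambda)\}$. For every $x\in W$ and $R>0$, one can find in polynomial time a cover of $B_W(x,R)$ by at most $\Lambda$ balls of radius $R/2$ centered in $W$.
\end{lemma}

\begin{proof}
\emph{(i) Small radii.} If $R\le r/2$, the ball contains at most one point of $W_0$ and at most $Q$ points of each $C_i$. Use all its points as centers.

\smallskip\noindent
\emph{(ii) Intermediate radii.} If $R_{i-1}<R\le R_i$, use the centers $C_i(x)\cup\dots\cup C_s(x)$, of which there are at most $sQ$. Each point of $W_{i-1}$ in the ball is within $(1-2^{-k-1})R_i/2\le R_{i-1}/2$ of $C_i(x)$. By containment, every other point of the ball is itself one of the centers.

\smallskip\noindent
\emph{(iii) Large radii.} If $R>10r$, let $N$ be a maximal $(R/8)$-separated subset of $B_S(x,R)$. Since $2(R/32+2e)\le R/8$, Lemma~\ref{lem:approx} gives $|N|\le\lambda^5$. It also shows that $N$ can be covered by $\lambda^2$ balls of radius $R/4+2e$. The greedy set cover algorithm therefore covers $N$ by at most $\lambda^2(1+\ln|N|)$ such balls. Move each center to a nearest point of $W_0$. The moved centers cover $B_S(x,R)$ with radius $R/8+R/4+2e+r\le R/2$.
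\end{proof}

We have $\log_2(1+sQ)=2d+6d/k+O(k)$ and $\log_2(1+5\ln\lambda)=O(\sqrt d)$. Hence $\log_2\Lambda=2d+O(k+d/k)$. As $2^k\le\lambda<n$, the construction takes polynomial time.

It remains to choose $e$. The candidates are $2^{-k-6}\delta$ and the nonzero distances in $S$. The construction, and the procedure of Lemma~\ref{lem:dim}, can be run for any candidate, valid or not. Accept a candidate if the procedure yields a correct cover of size at most $\Lambda$ for every $x\in W$ and every nonzero distance $R$ in $W$. Return the set $W$ of the smallest accepted candidate, which has $\lambda_W\le\Lambda$.

Every valid candidate is accepted. If $e^*=0$, the candidate $2^{-k-6}\delta$ is valid. It gives $r<\delta$, so $W=S$ and the cost is $0$. Otherwise $e^*$ is a valid candidate, and the cost is at most $2^{k+5}ne^*\le2^{k+5}n\,\OPT_S$. This proves part (c).

\begin{remark}
The factor $n$ arises only in passing from the largest movement to the total movement. For the objective $\max_v\rho(v,W)$, the algorithm is a $2^{k+5}$-approximation. Theorem~\ref{thm:hard} applies to this objective too, with $n^{-\eps}$ in place of $n^{1-\eps}$. So for this objective and large $d$, the threshold for a constant factor is $\beta=2$ even in general metrics.
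\end{remark}

\subsection{Dimension exactly $2d$}
\label{sec:exact}

For part (d), list the distinct points of $S$ in farthest-first order $v_1,\dots,v_N$ \cite{Gon85}, so that $v_i$ maximizes the distance to $P_{i-1}=\{v_1,\dots,v_{i-1}\}$. Let $r_i=\rho(v_i,P_{i-1})$, with $r_1=\infty$ and $r_{N+1}=0$. Distances within $P_i$ are at least $r_i$, and every point is within $r_{i+1}$ of $P_i$. We return the longest prefix whose doubling constant is at most $\lambda^2$, which exhaustive search finds with $n^{O(\lambda^2)}$ operations.

Let $i\le N$ be the largest index with $r_i\ge12\max(r_{i+1},e^*)$. It exists because $r_1=\infty$. A ball in $P_i$ with more than one point has radius $R\ge r_i$. By Lemma~\ref{lem:approx}, it is covered by $\lambda^2$ balls centered in $P_i$ of radius $R/4+2e^*+r_{i+1}\le R/2$. So the returned prefix contains $P_i$. For all $i<j\le N$ we have $r_j<12\max(r_{j+1},e^*)$, and downward induction gives $r_{i+1}\le12^ne^*$. The cost is at most $nr_{i+1}\le12^nn\,\OPT_S$, which completes the proof of Theorem~\ref{thm:alg}.

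\section{Conclusion}

We showed that, unless $\mathrm{P}=\mathrm{NP}$, an efficient algorithm for Low-Dimensional Mapping must double the target dimension, even if it may lose an exponential factor in cost. In general metrics it must essentially triple the dimension in order to compete with sets in the ambient space. Both factors are attained.

These bounds concern the doubling constant, which describes a single halving of the radius. They limit any guarantee expressed through $\ddim(W)$, but they do not say that the samples are hard to learn. Indeed, by the remark in Section~\ref{sec:lp}, the covering numbers of the output can be made to grow with the original exponent $d$. An application that needs only covering numbers should use them directly.

One case is left open. For LDM in general metrics and large $d$, a constant approximation factor is impossible for $\beta<2$ and possible for $\beta>3$, while for $2<\beta\le3$ we obtain only a factor of $O(n)$. It would be interesting to know whether a constant factor is achievable throughout this range.

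\end{document}
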